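# Horizon-Free Regret for Symmetric Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a polynomial-time online predictor whose squared-loss regret against symmetric, marginally stable linear dynamical systems is bounded without reference to the number of rounds. The inputs are bounded, while the outputs and the hidden dimension are arbitrary. Let $r_1^*\ge r_2^*\ge\cdots$ be the comparator's errors, sorted by size. For fixed input dimension and system norms, the regret is
$$O\Big(1+\sum_k (r_k^*)^2\,\frac{\log^2(k+1)}{k}\Big),$$
and this order is minimax optimal for every bounded error profile. For outputs with bounded increments, the regret is $O(\log^3(2+L))$, where $L$ is the comparator's total loss. We also determine which sets of complex eigenvalues admit horizon-free bounds, for normal transition matrices, unrestricted outputs and at least three inputs.

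## BACKGROUND

### Field

This paper concerns improper online learning of a linear dynamical system (LDS). In each round a learner sees an input and predicts an output. Its total squared error is compared with that of an LDS chosen in hindsight. The system may have arbitrarily long memory, and the data need not come from any system.

### Background of the Problem

Hazan, Singh and Zhang [1] introduced wave filtering for this problem. They assume inputs in $\mathbb R^n$ of norm at most $R_x$, output increments of norm at most $L_y$, and comparators with $0\preceq A\preceq I$ whose other parameters have norm at most $R_\Theta$. Their main theorem bounds the regret over $T$ rounds by
$$O\big(R_\Theta^4R_x^2L_y\log^2(R_\Theta R_xL_yn)\,n\sqrt T\log^6T\big).$$
Running the Vovk–Azoury–Warmuth forecaster [9] on $O(\log^2T)$ of their filters lowers the dependence on the horizon to $\log^3T$. We take this stronger rate as the baseline.

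Later work treats other systems and noise models. The bound in [2] allows asymmetric systems, at the cost of $\tilde O(\sqrt T)$ plus a multiple of the noise energy. Regret polylogarithmic in $T$ is known under stochastic noise [3, 4, 5]. For bounded noiseless trajectories, Marsden and Hazan [6] obtain loss $O(\log^2T)$ when the spectrum lies in a sector. Ran-Milo, Assos and Hazan [7] obtain $O(\log^3T)$ when there are few unstable or complex modes. Pai and Zheng [8] obtain regret $O(\log^2T)$ against strongly stable observers, on data generated with bounded disturbances.

All of these bounds grow with $T$. Gradient descent has horizon-free guarantees for bounded features [10]. Here, however, a longer horizon exposes more time scales, and so the number of filters grows. Differencing the data suppresses the slow scales, but it can multiply the comparator's loss by a constant, which destroys a regret bound. To our knowledge, no earlier bound for this class is both horizon-free and sublinear in the comparator's loss.

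## SUMMARY

The first result removes the horizon from the main theorem of [1]. Theorem 1 gives one algorithm, which knows only $R_x$ and competes with every symmetric system with $\|A\|\le1$. In the setting of [1], it replaces $\log^3T$ by $\log^3(2+L)$, where $L=O(T)$ is the loss of the best system. Its regret can stay bounded even when $L$ is nearly linear in $T$. This happens, for example, when the comparator's errors decay like $\log^{-\beta}t$ with $\beta>3/2$.

The second result, Theorem 2, is a lower bound for every bounded error profile. For fixed input dimension it matches Theorem 1 up to a constant factor. In particular, the exponent $3/2$ is the exact threshold.

The third result concerns asymmetric systems. Let $\Omega$ be a compact subset of the closed unit disc that is closed under conjugation. Consider normal systems with spectrum in $\Omega$, at least three inputs and unrestricted outputs. Theorem 3 shows that a horizon-free bound exists exactly when $\log\operatorname{dist}(\cdot,\Omega)$ is integrable on the unit circle. This part claims neither optimal rates nor efficiency.

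The main new step is Lemma 4: the normalized leverage scores of any $k$ rounds sum to $O(n\log^3(2k))$, however far apart the rounds are. Its proof suppresses the slow time scales with a filter of gain $1+O(1/k)$. That filter appears only in the analysis, so one algorithm serves every $k$.

Several tools are borrowed.

- The filter bank is built from the gamma filters of [13].
- Regression with hints is from [11]. Hints based on powers of $1-z^2$ appear in [8].
- Our hint combines perceptron-type learners across scales in the spirit of Lepski's method [14].
- A related cubic logarithm occurs in the entropy of Laplace transforms [15].
- Theorem 3 uses outer functions in the manner of Carleson [17].

## DETAILED DESCRIPTION

### Definitions

**Notation.** We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. Unmarked norms are Euclidean or operator norms, and $a_+=\max(a,0)$. Data and feature sequences vanish for $t\le0$.

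**Filter.** A filter is a power series $F(z)=\sum_{i\ge0}F_iz^i$, acting by $(Fu)_t=\sum_iF_iu_{t-i}$. Put $\|F\|_1=\sum_i|F_i|$ and $\|F\|_\infty=\sup_{|z|<1}|F(z)|$. Every finite Toeplitz matrix of $F$ has operator norm at most $\|F\|_\infty\le\|F\|_1$.

**Protocol.** In round $t$ the learner sees $x_t\in\mathbb R^n$ with $\|x_t\|\le R_x$. It predicts $\hat y_t$ and then sees $y_t\in\mathbb R^m$. We write $v_t=y_t-y_{t-1}$.

**LDS predictor.** A system $\Theta=(A,B,C,D,h_0)$, of any hidden dimension, evolves by $h_t=Ah_{t-1}+Bx_t$ and $s_t=Ch_t+Dx_t$, with $s_0=Ch_0$. As in [1], it predicts $y_t^\Theta=y_{t-1}+s_t-s_{t-1}$. Its size is
$$\kappa=\|C\|_F\big(R_x\|B\|_F+\|h_0\|\big)+R_x\|D\|_F .$$

**Regret.** The errors of $\Theta$ are $r_t=y_t-y_t^\Theta$, and its loss is $L=\sum_{t\le T}\|r_t\|^2$. The numbers $r_1^*\ge\dots\ge r_T^*$ are the norms $\|r_t\|$ in decreasing order. The regret is
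$$\operatorname{Regret}_T(\Theta)=\sum_{t\le T}\|y_t-\hat y_t\|^2-L.$$

**Ridge regression.** For features $\psi_t$ and targets $v_t$, let
$$V_t=I+\sum_{s<t}\psi_s\psi_s^\top,\qquad W_t=\Big(\sum_{s<t}v_s\psi_s^\top\Big)V_t^{-1},\qquad \ell_t=\psi_t^\top V_t^{-1}\psi_t,\qquad \gamma_t=\frac{\ell_t}{1+\ell_t}.$$
We call $\ell_t$ the leverage and $\gamma_t$ the normalized leverage. The identity of Zhdanov and Kalnishkan [12], applied to each output coordinate, states that for all sequences
$$\sum_{t\le T}\frac{\|v_t-W_t\psi_t\|^2}{1+\ell_t}=\min_W\Big\{\|W\|_F^2+\sum_{t\le T}\|v_t-W\psi_t\|^2\Big\}.\tag{1}$$

### Description

#### The algorithm and the main theorem

We first absorb the initial state into the input. Let $u_t=2^{-1/2}(x_t/R_x,\mathbf 1[t=1])\in\mathbb R^{n+1}$, so that $\|u_t\|\le1$. Unrolling the recursion gives
$$v=Hu+r,\qquad H(z)=D_0+D_1z+zC(I-zA)^{-1}B',\tag{2}$$
where
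$$D_0=\sqrt2\,[R_x(CB+D),\ C(A-I)h_0],\quad D_1=\sqrt2\,[-R_xD,\ 0],\quad B'=\sqrt2\,(A-I)[R_xB,\ Ah_0].$$
These matrices satisfy
$$\|D_0\|_F+\|D_1\|_F+\|C\|_F\|B'\|_F\lesssim(1+\|A\|)^2\kappa.\tag{3}$$

For $0<q\le1$ and integers $j\ge0$, $k\ge1$, define
$$G_q(z)=\frac{qz}{1-(1-q)z},\qquad \phi_0(z)=\frac z{1-z},\qquad \phi_{j,k}=2^{-k/2}\phi_0\,G_{2^{-j}}^{\,k}.$$
The bank $\mathcal B$ consists of $1$, $z$, $\phi_0(\pm z)$ and all $\phi_{j,k}(\pm z)$. The finite bank $\mathcal B_J$ omits the filters with $j>J$ or $k>J$.

Let $\psi_t^\infty=((\phi u)_t)_{\phi\in\mathcal B}$. The feature $\psi_t$ is obtained from $\psi_t^\infty$ by zeroing the coordinates outside $\mathcal B_{J_t}$, where $J_t=12\lceil\log_2t\rceil+8$. Write $\Delta_t=\psi_t^\infty-\psi_t$.

**Algorithm 1 (Horizon-free filtering).** Set $\eta=33^{-2}$, and set a matrix $U_\sigma=0$ for every *level* $\sigma\in2^{\mathbb Z}$. In each round $t$:

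1. Compute $\psi_t$, $W_t$, $\gamma_t$ and $\xi_t=\psi_t-2\psi_{t-2}+\psi_{t-4}$.
2. Let $Y_t=\max_{s<t}\|w_s\|$, with $w_s$ as in step 5 and $Y_1=0$. Call $\sigma$ *active* if $Y_t/(2t)<\sigma\le Y_t$.
3. Start from $0\in\mathbb R^m$. For the active levels in increasing order, project onto the ball with center $U_\sigma\xi_t$ and radius $2\sigma$. Then project onto the ball with center $0$ and radius $2Y_t$. Call the result the *hint* $\tilde w_t$.
4. Predict $\hat y_t=y_{t-1}+(1-\gamma_t)W_t\psi_t+\gamma_t(\tilde w_t+2v_{t-2}-v_{t-4})$.
5. Observe $y_t$ and set $w_t=v_t-2v_{t-2}+v_{t-4}$.
6. For each active $\sigma$, let $e=w_t-U_\sigma\xi_t$. If $\|e\|>2\sigma$, say that $\sigma$ *errs*, and add $\eta\sigma\,e\,\xi_t^\top/\|e\|$ to $U_\sigma$.

Round $t$ has $O(n\log^2(2t))$ nonzero features and $O(\log(2t))$ active levels. The features obey first-order recursions, and $V_t^{-1}$ is maintained by rank-one updates. The bank grows only when $t$ passes a power of two, and the stored inputs are then replayed through the new filters. Hence $T$ rounds take $O(Tn(n+m)\log^4(2T))$ arithmetic operations.

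**Theorem 1 (Main).** *For every $T$, every sequence with $\|x_t\|\le R_x$, and every $\Theta$ with $A=A^\top$ and $\|A\|\le1$, Algorithm 1 satisfies*
$$\operatorname{Regret}_T(\Theta)\lesssim\kappa^2\log(2n)+n\sum_{k=1}^T(r_k^*)^2\,\frac{\log^2(k+1)}k.\tag{4}$$
*If also $\|y_t-y_{t-1}\|\le L_y$ for all $t\le T$, then*
$$\operatorname{Regret}_T(\Theta)\lesssim\kappa^2+nL_y^2\log^3\Big(2+\frac{\kappa^2+L}{L_y^2}\Big).\tag{5}$$

In the setting of [1], the zero system has loss at most $TL_y^2$. So (5) recovers the $\log^3T$ rate in the worst case and improves its order whenever the best loss is $T^{o(1)}$.

The proof represents each system linearly in the features, bounds the leverage of arbitrary sets of rounds, and counts the rounds in which the hint is poor.

#### An exact convex relaxation

**Lemma 1.** *For every $\Theta$ as in Theorem 1 there is a matrix $W$ with $\|W\|_F\lesssim\kappa$ and $(Hu)_t=W\psi_t^\infty$ for all $t$.*

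*Proof.* Let $0\le\alpha<1$. Choose $q=2^{-j}$ so that $p=(1-\alpha)/q\in(1/2,1]$. Direct substitution gives
$$G_{1-\alpha}=\frac{pG_q}{1-(1-p)G_q},\qquad \frac z{1-\alpha z}=\phi_0\,(1-G_{1-\alpha}).$$
Therefore, as power series,
$$\frac z{1-\alpha z}=\phi_0-\sum_{k\ge1}2^{k/2}p(1-p)^{k-1}\phi_{j,k}.$$
The squared coefficients sum to at most $1+\sum_k2^k4^{1-k}=5$. For $\alpha=1$ the filter is $\phi_0$ itself. Negative $\alpha$ is handled by the substitution $z\mapsto-z$.

Diagonalize $A$ orthogonally. The last term of $H$ becomes $\sum_lc_lb_l^\top z/(1-\alpha_lz)$, where $c_l$ are the columns of $C$ and $b_l^\top$ the rows of $B'$ in the eigenbasis. Expanding each summand gives
$$\|W\|_F\le\|D_0\|_F+\|D_1\|_F+\sqrt5\sum_l\|c_l\|\|b_l\|.$$
Cauchy–Schwarz and (3) finish the proof. ∎

#### Leverage on arbitrary sets of rounds

For $0<\varepsilon\le1$, define
$$E_\varepsilon=1-G_\varepsilon=\frac{1-z}{1-(1-\varepsilon)z},\qquad P_\varepsilon(z)=E_\varepsilon(z)^2E_\varepsilon(-z)^2.$$
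Then $P_\varepsilon(0)=1$ and $P_1=(1-z^2)^2$. In Algorithm 1, $\xi=P_1\psi$ and $w=P_1v$.

**Lemma 2.** *Let $\Pi_J$ be the projection onto the coordinates of $\mathcal B_J$. Then:*

1. *$\log\|P_\varepsilon\|_\infty\le4\varepsilon$ and $\|P_\varepsilon\|_1\le16$;*
2. *$\|(P_\varepsilon\psi^\infty)_t\|\le29\varepsilon^{-2}$ and $\|(I-\Pi_J)(P_\varepsilon\psi^\infty)_t\|\le16\varepsilon^{-2}2^{-J/2}$;*
3. *$\|\psi_t^\infty\|\le29t^2$, $\|\Delta_t\|\le t^{-4}$ and $\|\xi_t\|\le33$.*

*Proof.* For $|z|=1$ and $0\le\alpha\le1$,
$$|1-\alpha z|^2=(1-\alpha)^2+\alpha|1-z|^2\ge\tfrac14(1+\alpha)^2|1-z|^2.\tag{6}$$
So $\|E_\varepsilon\|_\infty\le2/(2-\varepsilon)\le1+\varepsilon$. Also $\|G_q\|_1=1$ and $\|E_q\|_1\le2$. This proves part 1.

The identities $E_\varepsilon\phi_0=G_\varepsilon/\varepsilon$ and $E_\varepsilon G_q=(q/\varepsilon)G_\varepsilon E_q$ give
$$\|P_\varepsilon\phi_0\|_1\le8\varepsilon^{-1},\qquad\|P_\varepsilon\phi_{j,k}\|_1\le8\varepsilon^{-2}2^{-j-k/2}.$$
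Since $P_\varepsilon$ is even, the same bounds hold for the reflected filters. Thus
$$\sum_{\phi\in\mathcal B}\|P_\varepsilon\phi\|_1^2\le\big(512+128+\tfrac{512}3\big)\varepsilon^{-4}\le29^2\varepsilon^{-4}.$$
The filters outside $\mathcal B_J$ contribute at most $128\varepsilon^{-4}(\frac134^{-J}+\frac432^{-J})\le256\varepsilon^{-4}2^{-J}$. Part 2 follows because $\|u_t\|\le1$.

The coefficients of degree less than $t$ in $P_1^{-1}=\sum_i(i+1)z^{2i}$ sum to at most $t^2$. Part 2 with $\varepsilon=1$ therefore gives $\|\psi_t^\infty\|\le29t^2$ and $\|\Delta_t\|\le16t^22^{-J_t/2}\le t^{-4}$. Finally, $\xi=P_1\psi^\infty-P_1\Delta$ and $\|P_1\|_1=4$. ∎

The next lemma holds for any feature sequence.

**Lemma 3.** *Let $P$ be a bounded real filter with $P(0)=1$, and let $S$ be a finite set of rounds. Let $\mathbf K$ be the Gram matrix of $((P\psi)_t)_{t\in S}$. Then the leverages of the unfiltered features satisfy*
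$$\sum_{t\in S}\log(1+\ell_t)\le2|S|\log\|P\|_\infty+\log\det(I+\mathbf K).$$

*Proof.* Solving a regularized least-squares problem shows that
$$1+\ell_t=\min_{c\in\mathbb R^t,\ c_t=1}\Big\{\|c\|^2+\Big\|\sum_{s\le t}c_s\psi_s\Big\|^2\Big\}.\tag{7}$$
For $t\in S$, let $\tilde\ell_t$ be the leverage of $(P\psi)_t$ within the subsequence $((P\psi)_s)_{s\in S}$. Let $\tilde c$ attain the corresponding minimum (7), and extend it by zero outside $S\cap[1,t]$.

Put $c_s=\sum_iP_i\tilde c_{s+i}$ for $1\le s\le t$. Then
$$c_t=1,\qquad\sum_sc_s\psi_s=\sum_s\tilde c_s(P\psi)_s,\qquad\|c\|\le\|P\|_\infty\|\tilde c\|.$$
Since $\|P\|_\infty\ge1$, it follows that $1+\ell_t\le\|P\|_\infty^2(1+\tilde\ell_t)$. The matrix determinant lemma gives $\prod_{t\in S}(1+\tilde\ell_t)=\det(I+\mathbf K)$. ∎

**Lemma 4.** *In Algorithm 1, every set $S$ of $k\ge1$ rounds satisfies $\sum_{t\in S}\gamma_t\lesssim n\log^3(2k)$.*

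*Proof.* Apply Lemma 3 with $P=P_{1/k}$. Its first term is at most $8$.

Take $J=\lceil5\log_2(2k)\rceil$. Write $\mathbf K=\mathbf K_1+\mathbf K_2$, where the summands are the Gram matrices after projection by $\Pi_J$ and by $I-\Pi_J$. We have $P\psi=P\psi^\infty-P\Delta$ and $\sum_t\|(P\Delta)_t\|^2\le256\sum_tt^{-8}$. Lemma 2 then gives
$$\operatorname{rank}\mathbf K_1\lesssim nJ^2,\qquad\operatorname{tr}\mathbf K_1\lesssim k^5,\qquad\operatorname{tr}\mathbf K_2\lesssim k^52^{-J}+1\lesssim1.$$
By concavity of $\log\det$,
$$\log\det(I+\mathbf K)\le\log\det(I+\mathbf K_1)+\operatorname{tr}\mathbf K_2\lesssim n\log^3(2k).$$
It remains to note that $\gamma_t\le\log(1+\ell_t)$. ∎

#### From leverage to regret

Fix $T$ and $\Theta$, and take $W$ from Lemma 1. Let $Y=Y_{T+1}$, and let $S_\sigma$ be the set of rounds $t\le T$ in which level $\sigma$ errs.

**Lemma 5.** *We have $Y\lesssim\kappa+r_1^*$. Moreover,*
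$$\sigma^2|S_\sigma|\lesssim\kappa^2+\sum_{t\le T}\big(\|r_t\|-\sigma/4\big)_+^2\quad\text{for every level }\sigma,\tag{8}$$
$$\sum_{t\le T}\gamma_t\|w_t-\tilde w_t\|^2\lesssim Y^2+\sum_{\sigma\le Y}\sigma^2\sum_{t\in S_\sigma}\gamma_t.\tag{9}$$

*Proof.* Put $\nu=w-W\xi=P_1(r+W\Delta)$. The bound on $Y$ follows from $\|P_1\|_1=4$ and Lemma 2.

When level $\sigma$ errs, $(U_\sigma-W)\xi_t=\nu_t-e$ with $\|e\|>2\sigma$. Since $\eta\|\xi_t\|^2\le1$, the update changes $\|U_\sigma-W\|_F^2$ by at most
$$2\eta\sigma(\|\nu_t\|-2\sigma)+\eta\sigma^2\le\eta\big(2(\|\nu_t\|-\sigma)_+^2-\sigma^2/2\big).$$
Summing over $S_\sigma$ gives
$$\sigma^2|S_\sigma|\le2\|W\|_F^2/\eta+4\sum_{t\le T}(\|\nu_t\|-\sigma)_+^2.$$
Because $\|P_1\|_1=4$,
$$(\|\nu_t\|-\sigma)_+\le\sum_i|(P_1)_i|\Big[(\|r_{t-i}\|-\sigma/4)_++\|W\Delta_{t-i}\|\Big].$$
Young's convolution inequality now yields (8).

For (9), first consider the rounds with $\|w_t\|>2Y_t$. In such a round $\|w_t-\tilde w_t\|\le2\|w_t\|$. The norms $\|w_t\|$ at least double from one such round to the next, so these rounds contribute $O(Y^2)$.

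In every other round the final ball contains $w_t$. We may assume $Y_t>0$, since otherwise the hint is exact. Projecting onto a ball that contains $w_t$ never increases the distance to $w_t$. There are two cases.

- No level errs. Then every ball contains $w_t$, and the first has diameter at most $4Y_t/t$. These rounds contribute at most $16Y^2\sum_tt^{-2}$.
- Some level errs. Let $\sigma$ be the largest such level. All later balls contain $w_t$, and the next has radius at most $4\sigma$. This includes the case where $\sigma$ is the top active level, because then $Y_t<2\sigma$. Hence $\|w_t-\tilde w_t\|\le8\sigma$, with $t\in S_\sigma$ and $\sigma\le Y$.

Summing the cases, and using $\gamma_t\le1$, proves (9). ∎

*Proof of Theorem 1.* The prediction error is
$$y_t-\hat y_t=(1-\gamma_t)(v_t-W_t\psi_t)+\gamma_t(w_t-\tilde w_t).$$
Apply convexity of the squared norm and then (1), noting that $v_t-W\psi_t=r_t+W\Delta_t$:
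$$\sum_t\|y_t-\hat y_t\|^2\le\|W\|_F^2+\sum_t\|r_t+W\Delta_t\|^2+\sum_t\gamma_t\|w_t-\tilde w_t\|^2.$$

Let $\Gamma(x)$ be the largest value of $\sum_{t\in S}\gamma_t$ over $S\subseteq[1,T]$ with $|S|\le x$. This function is nondecreasing and vanishes for $x<1$. For $x\ge1$, Lemma 4 gives $\Gamma(x)\lesssim\min\{x,n\log^3(2x)\}$. Subtracting $L$ and using (9),
$$\operatorname{Regret}_T(\Theta)\lesssim\kappa^2+\kappa\sum_t\frac{\|r_t\|}{t^4}+Y^2+\sum_{\sigma\le Y}\sigma^2\,\Gamma(|S_\sigma|).\tag{10}$$

*Proof of (4).* The first three terms of (10) are $O(\kappa^2+(r_1^*)^2)$. Let $N_\sigma=\#\{t\le T:\|r_t\|>\sigma/4\}$. By (8), for an absolute constant $c$,
$$\Gamma(|S_\sigma|)\le\Gamma(c\kappa^2/\sigma^2)+\Gamma\big(cN_\sigma(r_1^*)^2/\sigma^2\big).$$
Since the levels are powers of two, the first part contributes
$$\sum_\sigma\sigma^2\,\Gamma(c\kappa^2/\sigma^2)\lesssim\kappa^2\sum_{i\ge0}\min\{1,n(i+1)^34^{-i}\}\lesssim\kappa^2\log(2n).$$
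The second part vanishes for $\sigma\ge4r_1^*$. Its contribution is at most a constant times
$$n\sum_{\sigma<4r_1^*}\sigma^2\Big[\log^3\frac{8r_1^*}\sigma+\log^3(1+N_\sigma)\Big]\lesssim n(r_1^*)^2+n\sum_\sigma\sigma^2\sum_{k\le N_\sigma}\frac{\log^2(k+1)}k.$$
Now $k\le N_\sigma$ exactly when $\sigma<4r_k^*$, and the squares of these levels sum to $O((r_k^*)^2)$. Exchanging the two sums proves (4).

*Proof of (5).* Here $Y\le4L_y$ and $\|r_t\|\le L_y+29t^2\|W\|_F$. So the first three terms of (10) are $O(\kappa^2+L_y^2)$. By (8), $|S_\sigma|\lesssim(\kappa^2+L)/\sigma^2$. The last term is therefore at most a constant times
$$nL_y^2\sum_{i\ge0}4^{-i}\Big[i+\log\Big(2+\frac{\kappa^2+L}{L_y^2}\Big)\Big]^3,$$
which gives (5). ∎

*Remark.* Bound (4) also holds against the undifferenced predictor $y_t^\Theta=s_t$. Run the algorithm with $v_t=y_t$ and drop $y_{t-1}$ from step 4. Equation (2) then holds with $D_1=0$ and with $A-I$ replaced by $A$. The proof is unchanged.

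#### A lower bound for every error profile

**Theorem 2.** *Let $1\ge a_1\ge a_2\ge\cdots\ge0$ and $k_0=(2^{16}n)^{10}$. For every $T$ and every possibly randomized learner, there are a sequence with $m=1$, $R_x=1$, $L_y=2$ and a system with $0\preceq A\preceq I$, $\kappa\le1$ and $|r_t|\le a_t$, such that*
$$\mathbb E\operatorname{Regret}_T(\Theta)\gtrsim1+n\sum_{k_0\le k\le T}a_k^2\,\frac{\log^2(k+1)}k.$$

The omitted terms $k<k_0$ total $O(na_1^2\log^3(2n))$. So for fixed $n$, the minimax regret over instances with $\kappa\le1$ and $r_k^*\le a_k$ has order
$$1+\sum_{k\le T}a_k^2\,\frac{\log^2(k+1)}k,$$
uniformly in $T$ and in the profile. It is bounded in $T$ if and only if the series converges.

The proof needs many modes with well-separated impulse responses.

**Lemma 6.** *Let $b\ge1$ be an integer and $N=2^{16b}$. For $1\le k\le b^2$ put $\alpha_k=\tanh(k/b)$, and let $\mu_l=((1-\alpha_k)\alpha_k^{l-1})_k\in\mathbb R^{b^2}$. Then $\alpha_k^{2(N-1)}\le N^{-12}$ and $\sum_{l=1}^{N-1}\mu_l\mu_l^\top\succeq N^{-1}I$.*

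*Proof.* We have $1-\alpha_k\ge e^{-2b}\ge N^{-1/2}$. Hence $\alpha_k^{2(N-1)}\le e^{-\sqrt N}\le N^{-12}$.

The $(k,k')$ entry of $\sum_{l\ge1}\mu_l\mu_l^\top$ is $e^{-k/b}e^{-k'/b}\operatorname{sech}((k-k')/b)$. By Poisson summation, the symbol of the Toeplitz factor satisfies, for $|\theta|\le\pi$,
$$\sum_{k\in\mathbb Z}\operatorname{sech}(k/b)e^{ik\theta}=\pi b\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi b(\theta+2\pi j)}2\ge3e^{-5b}.$$
So the smallest eigenvalue of the infinite sum is at least $3e^{-7b}\ge3/N$. The terms with $l\ge N$ have total trace at most $b^2N^{-12}$. ∎

We also use the van Trees inequality [16]. Let $Z$ have density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Suppose $\theta$ has independent coordinates distributed as $\tau_0Z$, and we observe $\langle\theta,\varphi_s\rangle+\tau_sZ_s$ with independent copies $Z_s$ and positive scales $\tau_s$. Then every estimator $\hat f$ satisfies
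$$\mathbb E(\hat f-\langle\theta,\varphi\rangle)^2\ge\varphi^\top\mathcal I^{-1}\varphi,\qquad\mathcal I=\pi^2\Big(\tau_0^{-2}I+\sum_s\tau_s^{-2}\varphi_s\varphi_s^\top\Big).\tag{11}$$
Indeed, the $\theta$-gradient of the joint log-density has covariance $\mathcal I$. By integration by parts, its product with $\hat f-\langle\theta,\varphi\rangle$ has mean $\varphi$. Cauchy–Schwarz gives (11).

*Proof of Theorem 2.* Take $x_1=e_1$ and $D=\pm e_1^\top$, with all other inputs, parameters and errors zero. This forces expected regret at least $1$. It therefore suffices to force the sum with a second random instance.

*Inputs.* Let $b_1$ be the least positive integer with $2^{16b_1}\ge n$. Put $b_i=10^{i-1}b_1$ and $N_i=2^{16b_i}$, so that $N_{i+1}=N_i^{10}$ and $N_2\le k_0$. Phase $i$ consists of the rounds $N_i<t\le N_{i+1}$. We use only phases that end by round $T$.

Cut phase $i$ into blocks of length $N_i$. In the first round of each block the input is a coordinate vector, cycling through $e_1,\dots,e_n$. All other inputs are zero.

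*System.* For each phase $i$, give the diagonal matrix $A$ the $b_i^2$ eigenvalues of Lemma 6. To the $k$th of them attach a vector $\theta_{i,k}\in\mathbb R^n$. All coordinates are independent, and those of $\theta_{i,k}$ are distributed as $N_i^{-2}Z$. The corresponding row of $B$ is $\theta_{i,k}^\top/\|\theta_{i,k}\|^{1/2}$, and the entry of $C$ is $\|\theta_{i,k}\|^{1/2}$. With $D=0$ and $h_0=0$,
$$\kappa=\sum_{i,k}\|\theta_{i,k}\|\le\sum_ib_i^2\sqrt n\,N_i^{-2}\le\tfrac12.$$

*Outputs.* Set $y_t=y_t^\Theta+r_t$, where $r_t=a_{N_{i+1}}Z_t$ in phase $i$ and $r_t=0$ outside the phases. Then
$$v_t=\sum_i\langle\theta_i,\varphi_{i,t}\rangle+r_t.$$
Here $\theta_i$ stacks the vectors $\theta_{i,k}$. The part of $\varphi_{i,t}$ belonging to an eigenvalue $\alpha$ is $x_t-\sum_{l\ge1}(1-\alpha)\alpha^{l-1}x_{t-l}$, which has norm at most $2$. Thus $|v_t|\le2$ and $|r_t|\le a_t$. The noise is independent and centered, so the expected regret equals $\sum_t\mathbb E(\hat y_t-y_t^\Theta)^2$.

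*One phase.* Fix $i$. Write $N=N_i$, $b=b_i$, $\varphi_t=\varphi_{i,t}$ and $a=a_{N_{i+1}}$, and assume $a>0$. Reveal every $\theta_{i'}$ with $i'\ne i$ to the learner. Up to the end of phase $i$, every round with a nonzero feature has noise scale at least $a$. Put $Q_t=N^4I+\sum_{s<t}\varphi_s\varphi_s^\top$. By (11), the phase contributes at least
$$\frac{a^2}{\pi^2}\sum_{N<t\le N^{10}}\varphi_t^\top Q_t^{-1}\varphi_t\ge\frac{a^2}{\pi^2}\log\frac{\det Q_{N^{10}+1}}{\det Q_{N+1}}.$$

At the start of the phase, $Q_{N+1}\preceq(N^4+4b^2N)I\preceq N^5I$.

Now take any block but the first, and let $e_j$ be its impulse. At lag $1\le l<N$ the feature is $-\mu_l\otimes e_j$ plus a term due to earlier inputs. That term has squared norm at most $b^2N^{-12}\le N^{-11}$. Each $e_j$ occurs in at least $\lfloor(N^9-2)/n\rfloor\ge N^8/2$ such blocks. Using $(f+g)(f+g)^\top\succeq\frac12ff^\top-gg^\top$ and Lemma 6,
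$$Q_{N^{10}+1}\succeq(N^7/4-1)I\succeq N^6I.$$

The phase therefore contributes at least
$$\frac{a^2}{\pi^2}\,nb^2\log N\gtrsim na^2\log^3N_{i+2}\gtrsim n\sum_{N_{i+1}\le k<N_{i+2}}a_k^2\,\frac{\log^2(k+1)}k.$$
These ranges of $k$ cover $[k_0,T]$. Sum over the phases, and fix a realization of the instance that attains at least the average. ∎

#### Which spectra admit horizon-free bounds

Let $\Omega$ be a nonempty compact subset of the closed unit disc, closed under conjugation. Put $\rho(z)=\min_{\alpha\in\Omega}|1-\alpha z|$. On the closed disc, $\rho$ is $1$-Lipschitz and $1-|z|\le\rho(z)\le2$. On the unit circle it equals the distance to $\Omega$. Let $\lambda$ be normalized arc length, and consider the condition
$$\int\log\rho\,d\lambda>-\infty.\tag{12}$$

**Theorem 3.**

*(a) Suppose (12) holds. Fix $K\ge1$, an integer $p\ge1$ and $\varepsilon>0$. There are a learner and a constant $c=c(\Omega,K,p,\varepsilon)$ such that*
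$$\operatorname{Regret}_T(\Theta)\le\varepsilon L+c\,\kappa^2$$
*for every $T$, in all dimensions, on every sequence with $\|x_t\|\le R_x$, and for every $\Theta$ satisfying*
$$\|(I-zA)^{-1}\|\le K\rho(z)^{-p}\qquad(|z|<1).\tag{13}$$

*(b) Suppose (12) fails. For all $\varepsilon,M>0$ there is a $T$ for which every learner has expected regret at least $M$ on some instance with $L\le\varepsilon$ and $\kappa\le1$. The instance has $n=3$, $m=1$, $R_x=1$, and a normal matrix $A$ with spectrum in $\Omega$. The size of its outputs may depend on $M$.*

Condition (13) holds with $K=p=1$ if $A$ is normal with spectrum in $\Omega$. It also holds if the numerical range of $A$ lies in $\Omega$. For example, the disc $|\alpha-\frac12|\le\frac12$ satisfies (12), since $\rho(e^{i\theta})$ has order $\theta^2$. So part (a) covers every $A=(I+A')/2$ with $\|A'\|\le1$.

*Proof of (a).* Constants in this proof may depend on $K$ and $p$.

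*The filter.* For $0<\delta\le1$, put $\varphi=\log\min\{1,\rho/\delta\}$ and $\beta_\delta=-\int\varphi\,d\lambda$. By (12) and dominated convergence, $\beta_\delta\to0$ as $\delta\to0$. Take $\delta$ small enough that $\beta_\delta\le1$, and define the outer function
$$F(z)=\exp\int\frac{\zeta+z}{\zeta-z}\,\varphi(\zeta)\,d\lambda(\zeta).$$
It has real coefficients, $|F|\le1$, and $F(0)=e^{-\beta_\delta}$. For each $\alpha\in\Omega$ we have $\varphi(\zeta)\le\log(|1-\alpha\zeta|/\delta)$. Taking Poisson integrals and minimizing over $\alpha$ gives $|F(z)|\le\rho(z)/\delta$.

Write $\Lambda(z)=\log(e/(1-|z|))$. The kernel $2\zeta/(\zeta-z)^2$ has mean zero, so
$$\frac{F'(z)}{F(z)}=\int\frac{2\zeta}{(\zeta-z)^2}\big(\varphi(\zeta)-\varphi(z)\big)\,d\lambda(\zeta).$$
Where $|\zeta-z|\le\rho(z)/2$, we have $|\varphi(\zeta)-\varphi(z)|\le2|\zeta-z|/\rho(z)$. This region contributes $O(\Lambda/\rho)$. The rest contributes at most $8\rho^{-2}(\beta_\delta+|\varphi(z)|)\le8\Lambda/\rho^2$. Hence $|F'/F|\lesssim\Lambda/\rho^2$.

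Let $N=2p+2$ and $P=(F/F(0))^N$. Then $P(0)=1$ and $\|P\|_\infty\le e^{N\beta_\delta}$.

*The filtered system.* Cauchy's estimate on $|z|=1/2$ and (13) give $\|A\|\le2^{p+1}K$. By (2), (3) and (13), $\|H\|_F\lesssim\kappa\rho^{-p}$ and $\|H'\|_F\lesssim\kappa\rho^{-2p}$. Therefore $g=PH$ satisfies
$$\|g'(z)\|_F\lesssim\kappa\delta^{-N}\Lambda(z).$$
Parseval's identity on the circle $|z|=1-2^{-j-1}$ gives
$$\sum_{2^j\le i<2^{j+1}}i^2\|g_i\|_F^2\lesssim\kappa^2\delta^{-2N}(j+1)^2.$$
Together with $g_0=D_0$, this yields $\sum_{i\ge0}(1+i)^{3/2}\|g_i\|_F^2\lesssim\kappa^2\delta^{-2N}$.

*The learner.* Run ridge regression with targets $(Pv)_t$ and features $\sqrt\delta\,((1+i)^{-3/4}u_{t-i})_{i\ge0}$. The features have squared norm at most $3\delta$, so $\ell_t\le3\delta$. Since $P(0)=1$, a prediction of $(Pv)_t$ gives a prediction of $y_t$ with the same error. By (1) and $Pv=gu+Pr$, the total loss is at most
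$$(1+3\delta)\Big(e^{2N\beta_\delta}L+O(\kappa^2\delta^{-2N-1})\Big).$$
Choose $\delta$ so that $(1+3\delta)e^{2N\beta_\delta}\le1+\varepsilon$. ∎

*Proof of (b).* We build a system whose response to a bounded input stays almost zero and then jumps. Write $\hat f(t)=\int f(\zeta)\zeta^{-t}d\lambda(\zeta)$ for Fourier coefficients.

*Eigenvalues.* Fix an integer $q\ge1$. Starting from the whole circle, repeatedly bisect any closed arc $I$ with $\lambda(I)>2^{-q}$ and $\min_I\rho\le\lambda(I)$. The circle itself is bisected. Call the final arcs $I_j$ and their measures $\lambda_j$.

On $I_j$ we have $\lambda_j\le\max\{\rho,2^{-q}\}$. Since (12) fails,
$$\mathcal E:=\sum_j\lambda_j\log\frac1{\lambda_j}\ge-\int\log\max\{\rho,2^{-q}\}\,d\lambda\longrightarrow\infty\qquad(q\to\infty).$$
The parent of $I_j$ has length $4\pi\lambda_j$ and contains a point with $\rho\le2\lambda_j$. So there is $\alpha_j\in\Omega$ with $|1-\alpha_j\zeta|\le15\lambda_j$ throughout $I_j$. Put
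$$g_j(z)=\frac{\lambda_j}{1-\alpha_jz},\qquad\omega=1+\sum_j|g_j|^2.$$
Then $|g_j|\ge1/15$ on $I_j$. By (6), $|1-|\alpha_j|e^{i\theta}|\ge|\theta|/\pi$ for $|\theta|\le\pi$. Hence
$$\int\log\omega\,d\lambda\le\sum_j\frac1{2\pi}\int_{\mathbb R}\log\Big(1+\frac{\pi^2\lambda_j^2}{\theta^2}\Big)d\theta=\pi\sum_j\lambda_j=\pi.$$

*The target response.* Let $\Phi$ be the bounded outer function with $\Phi(0)>0$ and boundary modulus $\lambda_j^{-1/4}\omega^{-1/2}$ on $I_j$. Then $\hat\Phi(t)=0$ for $t<0$, and
$$\hat\Phi(0)=\exp\int\log|\Phi|\,d\lambda\ge e^{\mathcal E/4-\pi/2}.$$

The function $\mathbf 1_{I_j}\Phi/g_j$ has squared norm at most $225\lambda_j^{1/2}$ in $L^2(\omega\,d\lambda)$. Approximate it in that space by a smooth function $f_j$, supported in the interior of $I_j$ and away from the finitely many poles of $\omega$. Since $|g_j|\le\sqrt\omega$, we can arrange that
$$\int\omega|f_j|^2d\lambda\le256\lambda_j^{1/2},\qquad\Big\|\Phi-\sum_jg_jf_j\Big\|_{L^1}\le1.$$

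*Bounded inputs.* Any $f$ supported on $I_j$ satisfies
$$\|\hat f\|_{\ell_4}^2\le\|\hat f\|_{\ell_\infty}\|\hat f\|_{\ell_2}\le\|f\|_{L^1}\|f\|_{L^2}\le\lambda_j^{1/2}\|f\|_{L^2}^2.$$
Consequently,
$$\sum_j\Big(\|\hat f_j\|_{\ell_4}^2+\sum_i\|\widehat{g_if_j}\|_{\ell_4}^2\Big)\le\sum_j\lambda_j^{1/2}\int\omega|f_j|^2d\lambda\le256.\tag{14}$$
For independent uniform signs $\chi_j$, put $f=\sum_j\chi_jf_j$, $g=\sum_j\chi_jg_j$, and
$$e=\Phi-gf=\Big(\Phi-\sum_jg_jf_j\Big)-X,\qquad X=\sum_{i\ne j}\chi_i\chi_jg_if_j.$$

Bonami's lemma [18] states that a real polynomial $Q$ of degree at most two in independent uniform signs satisfies $\mathbb EQ^4\le81(\mathbb EQ^2)^2$. Apply it to the real and imaginary parts of $\hat X(t)$. Minkowski's inequality and (14) then give
$$\mathbb E\|\hat X\|_{\ell_4}^4\lesssim\sum_t\Big(\sum_{i,j}|\widehat{g_if_j}(t)|^2\Big)^2\le\Big(\sum_{i,j}\|\widehat{g_if_j}\|_{\ell_4}^2\Big)^2\lesssim1.$$
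Likewise $\mathbb E\|\hat f\|_{\ell_4}^4\lesssim1$. So we can fix signs for which $\hat f$ and $\hat e$ are bounded by an absolute constant.

Label the $T$ rounds $-T+1,\dots,0$. For a small absolute constant $c_0\in(0,1]$, the inputs
$$x_t=c_0\big(\operatorname{Re}\hat f(t),\ \operatorname{Im}\hat f(t),\ \operatorname{Re}\hat e(t)\big)$$
have norm at most $1$.

*The system.* Use one complex state for each arc, viewed as two real coordinates and started at zero:
$$h_{j,t}=\alpha_jh_{j,t-1}+\sqrt{\lambda_j}\,\big(x_t(1)+\mathrm i\,x_t(2)\big),\qquad s_t=\tfrac13\Big(x_t(3)+\sum_j\chi_j\sqrt{\lambda_j}\operatorname{Re}h_{j,t}\Big).$$
The transition matrix is normal, with eigenvalues $\alpha_j,\bar\alpha_j\in\Omega$, and $\kappa=(1+\sqrt2)/3<1$.

The function $f/(1-\alpha_j\zeta)$ is smooth. Its Fourier coefficients obey the recursion with multiplier $\alpha_j$ and input $\hat f$, and they tend to zero as $t\to-\infty$. They therefore equal $\sum_{l\ge0}\alpha_j^l\hat f(t-l)$. Since $gf+e=\Phi$ and $\sum_j\lambda_j=1$, in every round
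$$\Big|s_t-\frac{c_0}3\hat\Phi(t)\Big|\le\tau_T:=\sum_{l\le-T}|\hat f(l)|.$$
As $f$ is smooth, $T\tau_T^2\to0$.

Present the outputs $y_t=\pm\frac{c_0}3\hat\Phi(t)$, and multiply $C$ and $D$ by the same sign. Then $L\le4T\tau_T^2\le\varepsilon$ for large $T$. The two instances have the same inputs, and their outputs are zero before the last round. For one of the two signs, the expected regret is therefore at least
$$\frac{c_0^2}9\,e^{\mathcal E/2-\pi}-\varepsilon.$$
This exceeds $M$ if $q$ was chosen large enough. ∎
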